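# Asymptotically Tight Wordlength Bounds for Goldschmidt Floating Point Division with Truncated Iterative Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the numerator wordlength of a Goldschmidt divider can be reduced when its iterative factors are truncated, as in the design of Yuan, Dai and Lou. The denominator path is the usual one. The numerator register may use any encoding and any update rule that reads only the register and the current factor. The number $k$ of iterations is fixed, the precision $p$ tends to infinity, and the factors are cut at positions proportional to $p$. The number of extra denominator bits tends to infinity and is $o(p)$.

If no cut falls asymptotically on one of the positions $p/2,p/3,\dots$, the smallest error range attainable with $M\asymp2^p$ register states is $(\kappa+o(1))/M$. Here $\kappa-1$ counts the intermediate factors whose significant bits straddle such a position. For quadratic convergence $\kappa=k$, so at most three bits can be saved over the existing analysis. For factors of equal length and $k+1$ prime, $\kappa=2\sqrt k+O(1)$, so about half of the usual $\log_2k$ guard bits can be removed. A non-asymptotic example shortens a published 68-bit numerator register to 65 bits.

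## 1 Introduction

Fast floating point dividers often use the Goldschmidt algorithm [1], whose two multiplications per iteration can run in parallel. Its drawback is that it does not correct its own rounding errors. Since the final rounding stage tolerates only a limited error, the intermediate results must carry extra bits.

A sequence of analyses has lowered the number of extra bits known to suffice. Early treatments appear in [1], [2]. By the comparison in [7], the AMD-K7 divider [3] uses six, the analysis of Even, Seidel and Ferguson [4] needs four, and the rounding method of Kong and Swartzlander [5] needs three. Schulte, Tan and Lemonds [6] shortened the iterative factors to fit a rectangular multiplier. Yuan, Dai and Lou [7] combined short factors with three extra bits. Their estimate of the accumulated error spans $3k+1$ units in the last place, and they show that particular narrower versions of their dividers fail. These works concern specific rounding rules. They leave open whether another rule or number system could stop the accumulation.

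The closest lower bounds for arbitrary encodings come from streaming algorithms. Ajtai et al. [8] and Wang [9] label each state of an approximate counter with an interval and show that the intervals must grow. We borrow this idea. Alur et al. [10] approximate a product by adding rounded logarithms, charging one error per factor, and Lohrey et al. [11] match their space bound within a factor of two. The choice of base in a logarithmic number system is studied in [12]. These results do not resolve individual guard bits, and they do not cover the restricted factor sequences of a divider.

In this paper, the numerator path is an arbitrary machine with $M$ states that reads the factors in order. For fixed $k$ and large $p$, we show that an intermediate factor adds $1/M$ to the optimal error range if its significant bits straddle a position $p/r$ with $r$ an integer, and asymptotically nothing otherwise. This exact statement assumes that the factors are not cut at these positions and that the denominator has a slowly growing number of extra bits. Without the restriction on cuts and without that growth, our lower bound loses at most $1/M$. It follows that the linear accumulation in [7] is unavoidable under quadratic convergence. For suitable factors of equal length, only about $2\sqrt k$ errors need accumulate.

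Section 2 defines the model. Section 3 analyzes the three iterative variables, and Section 4 derives matching bounds. Section 5 gives an extended precision example. Section 6 discusses conventional rounding and the limits of the results.

## 2 Background

Let $B\in[1,2)$ be a $p$-bit significand. Let $A$ be a $p$-bit significand, doubled if it is smaller than $B$, so that $Q=A/B\in[1,2)$. The rounding method of [5], adopted in [7], accepts an approximate quotient $Q_A$ with $|Q_A-Q|<2^{-p}$.

A *schedule* consists of a fixed integer $k\ge2$ and fixed real numbers
$$0<\alpha_0<\dots<\alpha_{k-1}<1,\qquad \alpha_{i+1}\le2\alpha_i,\qquad \alpha_{k-1}>\tfrac12 .$$
Choose integers $a_i=\alpha_ip+O(1)$ and put $\eta_i=2^{-a_i}$. The denominator has $v$ fractional bits, where $p<v\le p+o(p)$. Put $u=2^{-v}$ and $a_k=v$.

The *seed* $R$ comes from any table that is addressed by the first $a_0$ fractional bits of $B$ and satisfies $|1-BR|=O(\eta_0)$. A *cell* is the interval of length $\eta_0$ belonging to one address. We write $\lfloor\cdot\rfloor_a$ for rounding down to a multiple of $2^{-a}$.

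**Algorithm 1. Goldschmidt division with an arbitrary numerator unit**

1. Set $D_0=\lfloor BR\rfloor_v$ and $\sigma_0=T_0(A,R)$.
2. For $i=0,\dots,k-1$, set $F_i=\lfloor2-u-D_i\rfloor_{a_{i+1}}$. If $i<k-1$, also set $D_{i+1}=\lfloor D_iF_i\rfloor_v$ and $\sigma_{i+1}=T_{i+1}(\sigma_i,F_i)$.
3. Output $Q_A=T_k(\sigma_{k-1},F_{k-1})$.

The factors are the truncated one's complements used in [7]. The maps $T_0,\dots,T_k$ form the *numerator unit*. They are arbitrary, except that each state $\sigma_i$ takes at most $M$ values, where $M\asymp2^p$. A $w$-bit register has $M=2^w$. In [7], every $T_i$ multiplies and truncates.

A constant bias can be removed, so we measure the *error range*
$$W=\max_{A,B}(Q_A-Q)-\min_{A,B}(Q_A-Q).$$

The significant bits of $F_i-1$ lie between positions $a_i-O(1)$ and $a_{i+1}$. For $0\le i\le k-2$, call step $i$ *lossy* if
$$\alpha_i<1/r<\alpha_{i+1}\quad\text{for some integer }r,$$
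and *lossless* otherwise. Define
$$\kappa=1+\#\{\text{lossy steps}\}.$$

All limits are taken as $p\to\infty$, with the schedule and the constants above fixed. They are uniform in the table and the numerator unit. We write $\{z\}$ for the fractional part of $z$ and $\mathbf e(z)=e^{2\pi\mathrm iz}$.

We use the following consequence of Wooley's theorem [13, Theorem 1.6].

**Weyl sum estimate.** *For every integer $J\ge2$ and every $\zeta>0$ there is $\tau>0$ with the following property. If $X$ is sufficiently large and*
$$\Big|\sum_{1\le j\le X}\mathbf e(c_1j+\dots+c_Jj^J)\Big|\ge X^{1-\tau},$$
*then there is an integer $1\le q\le X^\zeta$ such that $qc_r$ is within $X^{\zeta-r}$ of an integer for every $1\le r\le J$.*

Throughout, $J=\lceil1/\alpha_0\rceil$.

## 3 Error Analysis

The lower bound will come from two divisions that reach the same state and then receive the same factors. This section constructs such pairs by examining the factors, the denominator and the numerator in turn. Each lemma records the conclusion of the derivation before it.

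### 3.1 Iterative Factors

We first find sets of factors that can be combined freely. Put $\epsilon_i=1-D_i$ and $x_i=F_i-1$, and let $d_i\in[0,u)$ be the truncation error in $D_i$. For a multiple $x$ of $\eta_{i+1}$,
$$x_i=x\iff\epsilon_i\in(x,x+\eta_{i+1}].\tag{1}$$
Moreover,
$$\epsilon_{i+1}=x_i^2+(\epsilon_i-x_i)(1+x_i)+d_{i+1}.\tag{2}$$
Since $\eta_i^2=O(\eta_{i+1})$, induction gives $\epsilon_i,x_i=O(\eta_i)$.

Fix an integer $n\ge2$ and put $h=2(v-p)+\lceil\sqrt p\rceil=o(p)$. For $g=1,\dots,G$, where $G$ is a constant, let $R_g$ be the seed of the cell containing $\frac43(1-2^{-gh})$. Then
$$\frac3{4R_g}=1-\vartheta_g,\qquad\vartheta_g=(1+o(1))2^{-gh}.\tag{3}$$

As $b$ runs over the middle half of this cell, $1-bR_g$ covers an interval of length at least $\eta_0/4$ within $O(\eta_0)$ of zero. That interval contains $[j\eta_0/8,(j+1)\eta_0/8]$ for one of $O(1)$ possible integers $j$. If $G$ is large enough, $n$ of the seeds share the same such interval. Call it $Y_0$. From now on only these $n$ seeds and their cells are used.

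Suppose $i\le k-2$ and $Y_i$ is an interval of length $\asymp\eta_i$ within $O(\eta_i)$ of zero. Choose a subinterval of length $\asymp\eta_i$, at distance $\asymp\eta_i$ from zero, on which $x^2$ varies by at most $\eta_{i+1}/4$. This is possible because $\eta_i^2=O(\eta_{i+1})$. Let $S_i$ consist of the multiples $x$ of $\eta_{i+1}$ for which $[x,x+\eta_{i+1}]$ lies in the subinterval. Put
$$Y_{i+1}=\min_{x\in S_i}x^2+[\eta_{i+1}/2,\;3\eta_{i+1}/4].$$
Then $|S_i|\asymp\eta_i/\eta_{i+1}$, and every $x\in S_i$ satisfies
$$[x,x+\eta_{i+1}]\subset Y_i,\qquad Y_{i+1}\subset x^2+[\eta_{i+1}/4,\;3\eta_{i+1}/4].\tag{4}$$
A *history of length $m$* is a tuple $H=(R,x_0,\dots,x_{m-1})$ with $x_i\in S_i$. Its product is $P_H=R\prod_{i<m}(1+x_i)$.

Next we show that the factors of a lossy step do not align with any logarithmic grid of spacing near $1/M$. Define
$$\mu_i(t)=\frac1{|S_i|}\sum_{x\in S_i}\mathbf e\big(t\ln(1+x)\big).$$
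Let $\alpha_i<1/r<\alpha_{i+1}$, so that $r\le J$, and let $M/p\le|t|\le Mp$. Write $S_i=\{x_*+j\eta_{i+1}:1\le j\le X\}$ and $\beta=\eta_{i+1}/(1+x_*)$.

Up to a constant, the phase is $t\ln(1+j\beta)$. Replacing it by its Taylor polynomial of degree $J$ changes it by $O(|t|\eta_i^{J+1})=o(1)$. The coefficient of $j^r$ is $c_r=\pm t\beta^r/r$, so
$$|c_r|=2^{(1-r\alpha_{i+1})p+o(p)},\qquad X^r|c_r|=2^{(1-r\alpha_i)p+o(p)}.$$
For a small fixed $\zeta>0$, this gives $X^\zeta|c_r|\to0$ and $X^{r-\zeta}|c_r|\to\infty$. For $1\le q\le X^\zeta$, the distance from $qc_r$ to the nearest integer is therefore $q|c_r|>X^{\zeta-r}$. The Weyl sum estimate yields the following.

**Lemma 3.1.** *If step $i$ is lossy, then $\mu_i(t)=o(1)$ uniformly for $M/p\le|t|\le Mp$.*

### 3.2 Denominator Error

We now realize two histories by $p$-bit divisors that lead to the same later factors. We also arrange that their denominator errors cannot hide a difference between the numerators.

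Fix $0\le m\le k-1$ and a history $H$ of length $m$. For $y\in u\mathbb Z$, run the denominator backwards by setting
$$\epsilon_m(y)=y,\qquad\epsilon_i(y)=\left\lfloor\frac{\epsilon_{i+1}(y)+x_i}{1+x_i}\right\rfloor_v .$$
Define $d_{i+1}(y)$ by (2). Since $(\epsilon_{i+1}+x_i)/u$ is an integer,
$$d_{i+1}=\epsilon_{i+1}+x_i-(1+x_i)\epsilon_i=(1+x_i)\,u\left\{\frac{-x_i(\epsilon_{i+1}+x_i)}{(1+x_i)u}\right\}.\tag{5}$$

The set $Y_m\cap u\mathbb Z$ has $\Gamma=2^{(1-\alpha_m)p+o(p)}$ points. On it, each $\epsilon_i(y)$ is nondecreasing and varies by $O(\eta_m)$. The difference
$$\epsilon_i-\epsilon_{i+1}=x_i+\big\lfloor-x_i(\epsilon_{i+1}+x_i)/(1+x_i)\big\rfloor_v$$
is therefore monotone in $y$ and varies by $O(1+\eta_0\Gamma)u$.

Fix $0<\gamma<\min(\alpha_0,1-\alpha_m)$. Divide the points into blocks of $2^{\lfloor\gamma p\rfloor}$ consecutive points, discarding an incomplete block. Call a block *regular* if all the differences $\epsilon_i-\epsilon_{i+1}$ are constant on the block together with the point preceding it. The proportion of irregular blocks is $O(2^{\gamma p}/\Gamma+2^{\gamma p}\eta_0)=o(1)$.

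On a regular block, lowering $y$ by $u$ lowers every $\epsilon_i$ by $u$. Hence $(\epsilon_{i+1}-u+x_i)/(1+x_i)<\epsilon_i$, which gives $0\le d_{i+1}<u$. By (2), (4) and descending induction,
$$\epsilon_i(y)\in(x_i,x_i+\eta_{i+1}]\subset Y_i\qquad(i<m).$$
By (1), the algorithm started from $D_0=1-\epsilon_0(y)$ produces the factors of $H$, commits the errors $d_i(y)$, and reaches $D_m=1-y$. By the first expression in (5), each of these errors varies by $O(2^{\gamma p}\eta_0u)=o(u)$ on the block.

Call $m$ *admissible* if $m=0$, or $\alpha_{m-1}+\alpha_m<1$, or $v-p\to\infty$. Let $H'$ be a second history of length $m$, with errors $d_i'$. We claim that for admissible $m$, some block is regular for both histories and satisfies, at all its points,
$$\sum_{i=1}^m\big(d_i(y)-d_i'(y)\big)\le o(2^{-p}).\tag{6}$$

This is immediate if $m=0$ or $v-p\to\infty$. In the remaining case, (5) is a sawtooth function of $\epsilon_{i+1}/u$ with period $\asymp1/\eta_i$. The period tends to infinity, and it is $o(\Gamma)$ because $\alpha_i+\alpha_m<1$. The argument runs through consecutive integers, apart from $o(\Gamma)$ repetitions and omissions. Thus every $d_i$ and $d_i'$ has mean $(\frac12+o(1))u$. The sum in (6) is $O(u)$ everywhere, has mean $o(u)$, and varies by $o(u)$ on each block regular for both histories. The claim follows.

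It remains to find the divisors. Take any block regular for both histories, and suppose their seeds differ. Put
$$\xi(y)=\left\{-2^{p-1}\frac{1-\epsilon_0(y)}R\right\},\qquad B=\frac{1-\epsilon_0(y)}R+2^{1-p}\xi(y).$$
Then $B$ is a multiple of $2^{1-p}$, and it lies in the cell of $R$ because $\epsilon_0(y)\in Y_0$. If $\xi(y)\le\omega:=2^{-h/2}$, this divisor gives $D_0=1-\epsilon_0(y)$ with $d_0\le2^{1-p}\omega=o(u)$. Define $\xi'$ and $B'$ in the same way for $H'$.

Increase $y$ in steps of $3\cdot2^{-p-1}$, which is a multiple of $u$. By (3), each step lowers $\xi$ and $\xi'$ modulo one by the numbers $\vartheta_g$ of their seeds. Call these numbers $\vartheta_-<\vartheta_+$. They satisfy $\vartheta_+<\omega$ and $\vartheta_-=O(\omega^2\vartheta_+)$.

The block allows $2^{\gamma p-o(p)}>2/\vartheta_-$ steps. During them, the slower phase stays in $[0,\omega]$ for at least $\omega/\vartheta_--1>2/\vartheta_+$ consecutive steps. In that time the faster phase makes a full turn in steps shorter than $\omega$. So both phases lie in $[0,\omega]$ for some $y$.

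Finally,
$$BP_H=D_m+\sum_{i=0}^md_iF_i\cdots F_{m-1}=D_m+\sum_{i=0}^md_i+o(u).$$
Together with (6), this proves the next lemma.

**Lemma 3.2.** *Any two histories $H,H'$ of length $m$ with different seeds are produced by $p$-bit divisors $B,B'$ that give the same $D_m$. If $m$ is admissible, the divisors can be chosen so that $BP_H\le B'P_{H'}+o(2^{-p})$, uniformly in the histories.*

### 3.3 Numerator Error

We attach to each state an interval of products that it cannot distinguish. Fix an admissible $m$. Assume $W\le k/M$, since otherwise the desired lower bound already holds.

A *prefix of length $i\le m$* is a pair $(A,H)$, where $H$ is a history of length $i$ and
$$A\in2^{2-p}\mathbb Z,\qquad1+1/p\le AR\le2-1/p.$$
Such an $A$ is a legal dividend for every divisor with seed $R$. The prefix determines a state $\sigma_i$ and a *position* $\ln(AP_H)\in(0,\ln2)$.

Suppose two prefixes of length $m$ have the same state and different seeds. With the divisors of Lemma 3.2, they receive the same later factors and give the same output. Their quotients then differ by at most $W$, so
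$$AP_H-A'P_{H'}=Q\,BP_H-Q'B'P_{H'}\le W+o(1/M).\tag{7}$$

Because (7) requires different seeds, we modify the interval labels of [8], [9]. Consider the prefixes of length $i$ that reach a state $\sigma$. The *span* $I_i(\sigma)$ is the set of real $z$ such that at least two seeds occur at positions $\le z$, and at least two seeds occur at positions $\ge z$. It is a closed interval or is empty.

Appending $x\in S_i$ to all these prefixes translates their positions by $\ln(1+x)$ and sends them to one state. Hence $I_i(\sigma)+\ln(1+x)$ lies in a span of stage $i+1$. If $[z,z+c]\subset I_m(\sigma)$, there are prefixes with different seeds at positions $\le z$ and $\ge z+c$. Then (7) gives $e^zc\le W+o(1/M)$. In particular, all spans have length at most $(k+1)/M$.

We must also show that the spans of stage 0 cover most of $[0,\ln2]$. Call a prefix of length zero *stray* if its position is outside the span of its state. A stray prefix has the same seed as a fixed leftmost or a fixed rightmost prefix of that state. Two prefixes with equal seed and state can be run with the same divisor, so their dividends differ by at most $2W$. Each state therefore has $O(1)$ stray prefixes. Their total number is $O(M)$, with a constant independent of $n$.

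Choose $\lambda$ uniformly in $[1,2]$ and put $\ell=3n^{-1/2}2^{-p}$. Let $Z$ count the seeds for which $[\lambda,\lambda+\ell]$ contains a value $AR$ of a prefix. For distinct seeds and fixed integers $(j,j')\ne(0,0)$, equation (3) gives $|j/R+j'/R'|\ge2^{-o(p)}$. By Weyl's criterion, the phases $\{2^{p-2}\lambda/R\}$ are asymptotically uniform and pairwise independent. Thus $Z$ has mean $\sqrt n+o(1)$ and variance at most $\sqrt n+o(1)$.

Consider three events.

- $Z<\sqrt n/2$. By Chebyshev's inequality, this has probability at most $4/\sqrt n+o(1)$.
- The interval $[\lambda,\lambda+\ell]$ contains the values of at least $\sqrt n/2$ stray prefixes. By Markov's inequality, this has probability $O(M\ell/\sqrt n)=O(1/n)$.
- The interval contains the exponential of the left endpoint of a span of stage 0. This has probability at most $M\ell=O(n^{-1/2})$.

If none occurs, $[\ln\lambda,\ln(\lambda+\ell)]$ meets a span without containing its left endpoint. Then $\ln\lambda$ lies in that span.

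**Lemma 3.3.** *Let $m$ be admissible and $W\le k/M$. Then:*

*(a) For $i<m$ and $x\in S_i$, each span of stage $i$, translated by $\ln(1+x)$, lies in a span of stage $i+1$.*

*(b) If $[z,z+c]$ lies in a span of stage $m$, then $e^zc\le W+o(1/M)$. All spans have length at most $(k+1)/M$.*

*(c) The spans of stage 0 cover $[0,\ln2]$ except for a set of measure $O(n^{-1/2})+o(1)$, with an implied constant independent of $n$.*

### 3.4 Complete Error Analysis

We now show that a lossy step spreads an uncertainty from a small part of a short window to almost all of it.

Fix $0<\delta<1/10$ and put $L=(k+1)/(\delta M)$. For a set $U$, define its local density by
$$\rho(U,z)=|U\cap[z,z+L]|/L.$$
Let $U_i(c)$ be the set of $z$ for which $[z,z+c]$ lies in a span of stage $i$. It is a union of at most $M$ intervals.

Choose $z_0$ with density $e^z$ on $[0,\ln2]$. Independently choose each $x_i$ uniformly in $S_i$, and put $z_{i+1}=z_i+\ln(1+x_i)$. Each $z_i$ has density at most 2 and is independent of $x_i$.

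Let step $i<m$ be lossy. Put $U=U_i(c)$ and $V=[-1,1]\setminus U_{i+1}(c)$, with indicator functions $f$ and $g$. By Lemma 3.3(a), $\int f(z)g(z+s)\,dz=0$ for every $s=\ln(1+x)$ with $x\in S_i$. Subtracting this identity and applying Plancherel's theorem gives
$$\mathbb E_s\int\rho(U,z)\rho(V,z+s)\,dz=\int\overline{\hat f(t)}\,\hat g(t)\,\mu_i(t)\left(\frac{\sin^2\pi Lt}{(\pi Lt)^2}-1\right)dt.\tag{8}$$

Both $\|f\|_2$ and $\|g\|_2$ are bounded. For $|t|<M/p$ the last factor is $O(p^{-2})$. For $M/p\le|t|\le Mp$, Lemma 3.1 gives $\mu_i(t)=o(1)$. For the remaining frequencies, average the inequality $\|f(\cdot+b)-f\|_2^2\le2Mb$ over $0\le b\le1/(Mp)$. The average of $|\mathbf e(tb)-1|^2$ is at least 1 when $|t|>Mp$, so
$$\int_{|t|>Mp}|\hat f(t)|^2\,dt\le1/p.$$

By Cauchy–Schwarz, all three ranges contribute $o(1)$ to (8). Hence $\mathbb E[\rho(U,z_i)\rho(V,z_{i+1})]=o(1)$, and Markov's inequality gives the following.

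**Lemma 3.4.** *Let step $i<m$ be lossy. Uniformly in $c\ge0$, with probability $1-o(1)$,*
$$\rho(U_i(c),z_i)\ge\delta\quad\Longrightarrow\quad\rho(U_{i+1}(c),z_{i+1})\ge1-\delta.$$

## 4 Error Bound

### 4.1 Lower Bound

Keep the notation of Section 3.4. Let $\mathcal C$ consist of 0 and the indices $i+1$ for which $i<m$ is lossy, and put $\kappa_m=|\mathcal C|$. Let $\nu_i$ be the number of states whose spans at stage $i$ meet $[z_i,z_i+L]$. Integrating over $z_0$ with the factors fixed, Lemma 3.3(b) gives
$$\mathbb E[\nu_ie^{-z_0}]\le M\big(L+(k+1)/M\big)=(1+\delta)ML.$$

Consider the following events.

1. $\rho(U_0(0),z_0)\ge1-\delta$.
2. The implication of Lemma 3.4 holds for all lossy $i<m$ and all multiples $c$ of $\delta/M$ in $[0,(k+1)/M]$.
3. $\sum_{i\in\mathcal C}\nu_i\le(1+\delta)^2\kappa_mMLe^{z_0}$.

The first fails with probability $O(n^{-1/2}/\delta)+o(1)$, by Lemma 3.3(c). The second fails with probability $o(1)$, since it involves boundedly many pairs $(i,c)$. The third holds with probability at least $\delta/(1+\delta)$, by Markov's inequality. Choose $n$ large in terms of $\delta$. For large $p$ there is an outcome satisfying all three events, and we fix one.

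Increasing $c$ by $\Delta$ removes from $U_i(c)$ a set of measure at most $\Delta$ inside each span. Therefore
$$\rho(U_i(c+\Delta),z_i)\ge\rho(U_i(c),z_i)-\nu_i\Delta/L.\tag{9}$$

We pass through the stages $i=0,\dots,m$, starting with $c=0$, and ensure that $\rho(U_i(c),z_i)\ge\delta$ on leaving each stage. This condition also forces $c\le(k+1)/M$.

If $i\notin\mathcal C$, keep $c$ unchanged and use Lemma 3.3(a). If $i\in\mathcal C$, event 1 or 2 gives $\rho(U_i(c),z_i)\ge1-\delta$, so $\nu_i\ge1$. Increase $c$ by the largest multiple of $\delta/M$ not exceeding $(1-2\delta)L/\nu_i$. By (9), the density remains at least $\delta$.

By Cauchy–Schwarz and event 3, the final value of $c$ satisfies
$$c\ge\frac{(1-2\delta)L\kappa_m^2}{\sum_{i\in\mathcal C}\nu_i}-\frac{\delta\kappa_m}M\ge\left(\frac{1-2\delta}{(1+\delta)^2}e^{-z_0}-\delta\right)\frac{\kappa_m}M.$$
The set $U_m(c)$ contains a point $z=z_0+o(1)$. Lemma 3.3(b) now gives
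$$MW\ge\left(\frac{1-2\delta}{(1+\delta)^2}-2\delta\right)\kappa_m-o(1).$$
As $\delta$ is arbitrary, $MW\ge\kappa_m-o(1)$.

It remains to choose $m$. If $v-p\to\infty$, take $m=k-1$. If there is no lossy step, take $m=0$. In both cases $\kappa_m=\kappa$. Otherwise let $j$ be the last lossy step. Since $\alpha_j<1/2$, the choice $m=j$ is admissible and gives $\kappa_m=\kappa-1$. If $\alpha_j+\alpha_{j+1}<1$, then $m=j+1$ is admissible and gives $\kappa_m=\kappa$.

**Theorem 4.1.** *In the model of Section 2, every table and every numerator unit satisfy*
$$W\ge\frac{\kappa-1-o(1)}M.$$
*If $v-p\to\infty$, or if $\alpha_i+\alpha_{i+1}<1$ for every lossy step, then*
$$W\ge\frac{\kappa-o(1)}M.$$

### 4.2 Upper Bound

We construct a logarithmic encoding in which the lossless steps are almost exact. Assume $v-p\to\infty$. This needs no longer denominator register, because $\epsilon_i$ can be stored in $v-a_i+O(1)<p$ bits. Since $\alpha_{k-1}>1/2$,
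$$ARF_0\cdots F_{k-1}=Q\big(1-\epsilon_{k-1}^2+O(u)\big)=Q+o(1/M).\tag{10}$$

Assume also that for each lossless step, neither $\alpha_i$ nor $\alpha_{i+1}$ is the reciprocal of an integer. For such a step there is an integer $1\le r_i\le J$ with
$$r_i\alpha_{i+1}<1<(r_i+1)\alpha_i.$$
Put $t_*=J!\max_i\eta_{i+1}^{-r_i}$, where the maximum is over lossless steps and is 1 if there are none. Then $t_*=o(M)$.

Let $t=O(M)$ be a positive multiple of $t_*$. At a lossless step, $x_i$ is a multiple of $\eta_{i+1}$, so $tx_i^r/r$ is an integer for all $r\le r_i$. The rest of the logarithmic series contributes $O(t\eta_i^{r_i+1})=o(1)$. Hence, for every divisor,
$$t\ln F_i\ \text{ is within }o(1)\text{ of an integer.}\tag{11}$$

To make the absolute error uniform, we let $t$ depend on the size of the quotient. Put $q_j=1+j/p$, and let $t_j$ be the largest multiple of $t_*$ not exceeding $(1-1/p)Mq_j$. The unit first chooses $0\le j<p$ such that $AR$ is within $O(\eta_0)$ of $[q_j,q_{j+1}]$. Its state is $(j,E_i)$, where
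$$E_0=\operatorname{round}\big(t_j\ln(AR)\big),\qquad E_{i+1}=E_i+\operatorname{round}(t_j\ln F_i),$$
with rounding to the nearest integer. It outputs $Q_A=e^{E_{k-1}/t_j}F_{k-1}$.

For given $j$, the logarithm of the exact partial product lies in an interval of length at most $1/(pq_j)+O(\eta_0)$. The number of states is therefore at most
$$(1-1/p)M+O(pM\eta_0+p)\le M$$
for large $p$.

The seed and each lossy step contribute at most $1/(2t_j)$ to the logarithmic error. By (11), each lossless step contributes $o(1/t_j)$. Since $t_j=(1+o(1))MQ$, equation (10) gives the matching bound.

**Theorem 4.2.** *Suppose $v-p\to\infty$ and no lossless step has an endpoint $\alpha_i$ or $\alpha_{i+1}$ of the form $1/r$. Then there is a numerator unit with at most $M$ states such that, for all operands,*
$$|Q_A-Q|\le\frac{\kappa+o(1)}{2M}.$$
*Consequently, the optimal error range is $(\kappa+o(1))/M$.*

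### 4.3 Optimal Wordlength

The tolerance $|Q_A-Q|<2^{-p}$ forces $W<2^{1-p}$. If $w=p-2+\lceil\log_2\kappa\rceil$, then $\kappa2^{-w}>2^{1-p}$. The second bound of Theorem 4.1 excludes this length, and hence all shorter ones. If $w=p+\lfloor\log_2\kappa\rfloor$, then $\kappa2^{-w}<2^{1-p}$ and Theorem 4.2 applies.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2 and for large $p$, the shortest numerator register meeting the tolerance has length $w$ with*
$$p-1+\lceil\log_2\kappa\rceil\le w\le p+\lfloor\log_2\kappa\rfloor.$$
*The two bounds agree unless $\kappa$ is a power of two.*

Consider quadratic convergence, where $\alpha_{i+1}=2\alpha_i$. For $\alpha<1/2$, the interval $(\alpha,2\alpha)$ contains $1/r$ with $r=\lceil1/\alpha\rceil-1$. Every step is therefore lossy.

The accumulative error estimate of [7], with an untruncated last factor, ranges from $-(k+3)$ to $2(k-1)$ units in the last place. With one integer bit and the best bias, it calls for a register of $p+\lceil\log_2(3k+2)\rceil$ bits. Since $3k+2\le4k$, we obtain the following.

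**Corollary 4.2.** *If $\alpha_{i+1}=2\alpha_i$ for all $i$, then $\kappa=k$. Suppose also that $v-p\to\infty$ or $\alpha_{k-1}<2/3$. For large $p$, every numerator unit meeting the tolerance needs at least $p-1+\lceil\log_2k\rceil$ bits. This is at most three bits below the length given by the estimate of [7].*

Now let the seed and all factors have about the same length, as with a narrow rectangular multiplier. Take $\alpha_i=(i+1)/K$, where $K=k+1$ is an odd prime.

The interval $(j/K,(j+1)/K)$, for $1\le j\le K-2$, contains a number $1/r$ exactly when $j=\lfloor K/r\rfloor$ for some $2\le r<K$. Thus $\kappa$ is the number of distinct values of $\lfloor K/r\rfloor$ for $1\le r\le K$. The values for $r\le\sqrt K$ are distinct, and the others fill the integers up to $\sqrt K+O(1)$. The only $\alpha_i$ of the form $1/r$ is $\alpha_0$, and step 0 is lossy. So Theorem 4.2 applies.

**Corollary 4.3.** *Let $k+1$ be an odd prime, $\alpha_i=(i+1)/(k+1)$ and $v-p\to\infty$. Then $\kappa=2\sqrt k+O(1)$. For $p$ large in terms of $k$, the shortest numerator register has*
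$$p+\tfrac12\log_2k+O(1)$$
*bits, where the constants in both $O(1)$ terms are absolute.*

For example, $k=16$ gives $\kappa=7$, and $k=100$ gives $\kappa=19$.

## 5 Implementation

When every step is lossy, rounding to nearest on a uniform grid already attains Theorem 4.2. We apply this to the extended precision output of the three-stage divider in [7]. That design has $p=64$ and a 68-bit numerator register.

Keep its table, whose relative error is below $2^{-13.662}$. Keep also its truncation of $F_0$ and $F_1$ to 30 and 57 fractional bits. Take $v=76$ and store $\epsilon_i$ in place of $D_i$, which takes 64 bits including the sign.

Writing $F_i=1+\epsilon_i-f_i$, we have $\epsilon_{i+1}=\epsilon_i^2+(1-\epsilon_i)f_i+d_{i+1}$. Therefore
$$0\le\epsilon_1<2^{-27.32}+1.001\cdot2^{-30}+2^{-76}<2^{-27},$$
$$0\le\epsilon_2<2^{-54}+2^{-57}+2^{-76}<2^{-53}.$$
Thus $F_2-1$ fits in 23 bits, fewer than the 30 used for $F_1-1$. Moreover,
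$$BRF_0F_1F_2=1-\epsilon_2^2-uD_2+d_2F_2+d_1F_1F_2+d_0F_0F_1F_2$$
is within $4u$ of 1. Hence $ARF_0F_1F_2$ is within $2^{-73}$ of $Q$.

Round the three stored numerators to the nearest multiple of $5\cdot2^{-67}$. Round the final product, which goes to the rounding stage, to the nearest multiple of $2^{-68}$. Later factors amplify each error by less than $1.001$, so
$$|Q_A-Q|<(3\cdot2.5\cdot1.001+0.25+2^{-6})\,2^{-67}<7.8\cdot2^{-67}<2^{-64}.$$

The stored numerators lie in $[1-2^{-12},2+2^{-12}]$, which contains fewer than $2^{65}$ grid points. A **65-bit** register therefore suffices. The binary step $2^{-65}$ satisfies the same bound and fits in 66 bits, with one extra fractional bit in place of three. This example uses only standard devices, and Corollary 4.2 shows that such devices leave no larger saving asymptotically.

## 6 Discussion

### 6.1 Comparison with Conventional Rounding

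The saving in Corollary 4.3 cannot be obtained by a sharper analysis of a conventional unit. Suppose each numerator $N_i$ is truncated, or rounded to nearest, on the grid of step $1/M$. Let $Q_A=N_{k-1}F_{k-1}$ and $v-p\to\infty$.

By Lemma 3.2, we may fix a divisor that produces a history of length $k-1$. Let $A$ run over the dividends of Section 3.3. Apart from ties, the error in rounding $N_iF_i$ is a sawtooth function, with range $1/M$, of
$$MN_ix_i=MARF_0\cdots F_{i-1}x_i+o(1)\pmod1.$$

Between consecutive dividends, the main term advances by an amount of order $\eta_i$. Any fixed nonzero integer combination of these advances has order $\eta_i$ for the least index $i$ involved. It tends to zero, while its product with $2^p$ tends to infinity in absolute value. By Weyl's criterion, the $k-1$ phases are jointly equidistributed.

The sum of the corresponding errors thus has range $(k-1-o(1))/M$, and the error in $N_0$ can offset at most $1/M$. By (10), conventional rounding has $W\ge(k-2-o(1))/M$ for every schedule. For equal lengths and $k=100$, its coefficient is at least 98, whereas the optimum is 19.

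### 6.2 Criticality Problem and Scope

When $\kappa$ is a power of two, the main term of the error can equal the tolerance. This is an instance of the criticality problem raised in [7], and Corollary 4.1 leaves that one bit undecided. Theorem 4.2 also excludes lossless steps with an endpoint $1/r$.

The lower bounds are asymptotic for fixed $k$, so they do not prove that the 65 bits of Section 5 are optimal at $p=64$. They measure storage. The unit of Section 4.2 evaluates logarithms and an exponential, and no saving in circuit area is claimed for it. Algorithms that choose the factors differently, or that return to the operands for a correction step as in [14], lie outside the model.

The truncation of the factors is essential to the lower bound. An untruncated $F_0$ reveals $D_0$, and an unrestricted unit could then store a rounded value of $N_0/D_0$ and ignore all later factors. It would commit only two numerator roundings for any $k$.

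## 7 Conclusion

We have determined the asymptotically optimal numerator error of Goldschmidt division with truncated factors, over all encodings and update rules and under the assumptions of Theorem 4.2. The seed costs one unit, and so does each intermediate factor whose significant bits straddle a position $p/r$. Under quadratic convergence every intermediate factor does so, and the register length given by the estimate of Yuan, Dai and Lou can be improved by at most three bits. With factors of equal length and $k+1$ prime, only about $2\sqrt k$ do so, and a logarithmic encoding halves the guard bits up to an additive constant.

## References

[1] R. E. Goldschmidt, "Applications of division by convergence," thesis, Massachusetts Institute of Technology, 1964.

[2] E. V. Krishnamurthy, "On optimal iterative schemes for high-speed division," *IEEE Trans. Computers*, vol. C-19, no. 3, pp. 227–231, 1970.

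[3] S. F. Oberman, "Floating point division and square root algorithms and implementation in the AMD-K7 microprocessor," in *Proc. 14th IEEE Symp. Computer Arithmetic*, 1999, pp. 106–115.

[4] G. Even, P.-M. Seidel, and W. E. Ferguson, "A parametric error analysis of Goldschmidt's division algorithm," *J. Computer and System Sciences*, vol. 70, no. 1, pp. 118–139, 2005.

[5] I. Kong and E. E. Swartzlander, "A rounding method to reduce the required multiplier precision for Goldschmidt division," *IEEE Trans. Computers*, vol. 59, no. 12, pp. 1703–1708, 2010.

[6] M. J. Schulte, D. Tan, and C. E. Lemonds, "Floating-point division algorithms for an x86 microprocessor with a rectangular multiplier," in *Proc. 25th Int. Conf. Computer Design*, 2007, pp. 304–310.

[7] B. Yuan, L. Dai, and X. Lou, "A numerical-based parametric error analysis method for Goldschmidt floating point division," arXiv:2305.03728, 2023.

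[8] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou, "The white-box adversarial data stream model," in *Proc. PODS*, 2022.

[9] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[10] R. Alur, Y. Chen, K. Jothimurugan, and S. Khanna, "Space-efficient query evaluation over probabilistic event streams," in *Proc. LICS*, 2020, pp. 74–87.

[11] M. Lohrey, L. Rische, L. Seelbach Benkner, and J. Xochitemol, "Streaming algorithms for products of probabilities," arXiv:2504.16507, 2025.

[12] S. A. Alam, J. Garland, and D. Gregg, "Low-precision logarithmic number systems: Beyond base-2," *ACM Trans. Architecture and Code Optimization*, vol. 18, no. 4, 2021.

[13] T. D. Wooley, "Vinogradov's mean value theorem via efficient congruencing," *Annals of Mathematics*, vol. 175, pp. 1575–1627, 2012.

[14] P. Markstein, "Software division and square root using Goldschmidt's algorithms," in *Proc. 6th Conf. Real Numbers and Computers*, 2004.
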